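# SYSTEMS OF GENERALIZED SET-VALUED EQUILIBRIUM PROBLEMS WITH PARAMETER MAPS ACYCLIC ONLY IN LOW DEGREES

Claude

*Autonomous unpublished manuscript*

We prove an existence theorem for systems of generalized set-valued equilibrium problems on arbitrary products of convex sets, under the usual closedness, diagonal quasiconvexity and coercivity conditions. The parameter maps are upper semicontinuous with nonempty compact values, which need not be convex or acyclic. A condition on their cohomology in degree $q$ is required only when $q$ is less than the total dimension of the factors in whose inequalities the parameter occurs. Even then, the cohomology may be nonzero on a set of homological codimension $q+2$, and each parameter may have its own coefficient field. This extends Peng's theorem (2006), read with the convexity assumption that its proof uses. For compact finite-dimensional products, with exceptional sets confined to prescribed countable unions of $C^1$ submanifolds, our bounds are necessary and sufficient for all such systems to be solvable.

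## 1. Introduction

Let $I$ and $S$ be nonempty index sets of any cardinality. For $i\in I$, let $X_i$ be a nonempty convex subset of a real Hausdorff topological vector space, and give $X=\prod_{i\in I}X_i$ the product topology. Let $Z_i$ be a real topological vector space, and for $x\in X$ let $C_i(x)\subset Z_i$ be a closed pointed convex cone with nonempty interior. For $s\in S$, let $Y_s$ be a completely regular Hausdorff space and $T_s:X\to2^{Y_s}$ a set-valued map, called a *parameter map*.

For each $i$, fix the set $S_i\subset S$ of parameters that occur in the $i$th inequality. Write $y_{S_i}=(y_s)_{s\in S_i}$ and
$$
\Gamma=\{(x,y):y_s\in T_s(x)\ \forall s\in S\},\qquad
\Gamma_i=\{(x,y_{S_i}):y_s\in T_s(x)\ \forall s\in S_i\}.
$$
Given $\Psi_i:\Gamma_i\times X_i\to2^{Z_i}$, we seek $(\bar x,\bar y)\in\Gamma$ such that
$$
\Psi_i(\bar x,\bar y_{S_i},z_i)\not\subset-\operatorname{int}C_i(\bar x)\qquad\forall i\in I,\ \forall z_i\in X_i.\tag{1.1}
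$$
Our hypothesis on $T_s$ will depend on the number
$$
n_s=\sum_{i:\,s\in S_i}\dim X_i\in\{0,1,2,\dots,\infty\},\tag{1.2}
$$
where $\dim X_i$ is the dimension of the affine hull of $X_i$.

Problem (1.1) contains the following models.

(i) If $S=I$ and $S_i=\{i\}$, it is the system of generalized set-valued equilibrium problems (SGSEP) of Peng [14]. Here $n_i=\dim X_i$.

(ii) If every $S_i$ is empty, it is the system studied by Ansari, Schaible and Yao [1, 2]. This includes the systems of Ky Fan inequalities of Deguire, Tan and Yuan [6].

(iii) With one inequality and one parameter, it is the problem of Fu and Wan [9].

(iv) If $S_i=S=I$, every inequality depends on every parameter. Such systems, with additional constraints, were studied by Lin, Chen and Ansari [11] and Patriche [13].

Peng [14, Theorem 3.1] treats the (SGSEP) for countable $I$ and metrizable convex sets in locally convex spaces. His statement asks only that $T_i$ be upper semicontinuous with nonempty compact values. The proof also uses convexity of these values, and the statement is false without some such assumption (Example 4.2). We therefore read it with convex values.

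Countability, metrizability and local convexity can be avoided by known partition-of-unity methods [5, 6]. Convex values can be replaced by acyclic ones [8], and more generally one can work with admissible [10] or better admissible [12] maps. For a single map on a set of finite dimension $D$, it is also known that only cohomology in degrees below $D$ matters ([4], [15, Section 5]), and that cohomology in degree $q$ may be nonzero on a set of dimension $D-q-2$ (Sklyarenko [16]; see the $n$-acyclic maps in [10]). These are the closest results known to us. When applied to the product map $\prod_sT_s$, they involve the dimension of the whole of $X$ and a single coefficient group.

Theorem 3.1 weakens the hypothesis on the parameter maps in three ways at once.

* Only the degrees $q<n_s$ matter. In the (SGSEP), connected values of $T_i$ suffice when $X_i$ is an interval, and connected values with vanishing first Čech cohomology suffice when $X_i$ is planar. This holds however many other factors there are.
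* In each of these degrees an exceptional set of homological codimension $q+2$ is allowed, even when $X$ is infinite-dimensional.
* The coefficient field may depend on $s$.

The resulting maps need not be better admissible (Remark 3.5). In Section 4 we show that in finite dimensions neither the range of degrees nor the codimensions can be improved, and that the field cannot also depend on $x$.

The proof uses chain approximations, a method of Vietoris and Begle [4]; see also [17, 19]. The new step is to combine approximations that are controlled only up to degree $n_s$. The uncontrolled terms contribute nothing to the degree integral, because their Jacobians are singular.

## 2. Basic definitions and lemmas

We write $H_j$ for singular homology, $\tilde H_j$ for reduced singular homology, and $\tilde H^q$ for reduced Čech cohomology. The letter $k$ denotes a prime field, $\mathbb Q$ or $\mathbb Z/p$. Standard facts of algebraic topology are taken from [7, 18].

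*Definition 2.1.* A map $T:X\to2^Y$ is *usco* if its values are nonempty and compact and $\{x:T(x)\subset V\}$ is open for every open $V\subset Y$. A set-valued map $P$ has *open lower sections* if $\{u:z\in P(u)\}$ is open for every $z$.

*Definition 2.2* (cf. [14, Definition 2.1]). The map $\Psi_i$ is *partially diagonally quasiconvex* if, whenever $(x,u)\in\Gamma_i$ and $x_i\in\operatorname{co}\{z^1,\dots,z^m\}$ with $z^1,\dots,z^m\in X_i$, some $j$ satisfies $\Psi_i(x,u,z^j)\not\subset-\operatorname{int}C_i(x)$.

*Definition 2.3.* For $N\subset X$, we write $\operatorname{codim}_kN\ge c$ if
$$
H_j(U,U\setminus A;k)=0\qquad(j<c)
$$
for every open $U\subset X$ and every $A\subset N$ that is closed in $X$.

In the terminology of Banakh, Cauty and Karassev [3], these sets $A$ are $k$-homological $Z_{c-1}$-sets.

*Definition 2.4.* For an usco map $T:X\to2^Y$, put
$$
N_q(T;k)=\{x\in X:\tilde H^q(T(x);k)\ne0\}.
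$$
Let $n\in\{0,1,\dots,\infty\}$. We call $T$ *almost acyclic below $n$* if there is a prime field $k$ such that
$$
\operatorname{codim}_kN_q(T;k)\ge q+2\qquad(0\le q<n).\tag{2.1}
$$

An usco map with convex or $k$-acyclic values satisfies (2.1) for every $n$, since all the sets $N_q$ are empty. The next lemma gives two further ways to verify (2.1). We denote the relative interior of $X$ by $\operatorname{ri}X$.

**Lemma 2.5.** *Each of the following implies $\operatorname{codim}_kN\ge c$ for every $k$.*

(a) *$X$ has finite dimension $D$, and every nonempty compact subset of $N\cap\operatorname{ri}X$ has covering dimension at most $D-c$.*

(b) *$N$ lies in an affine subspace of codimension at least $c$ in the affine hull of $X$.*

*Proof.* Let $U$ and $A$ be as in Definition 2.3, and let $j<c$.

(a) Fix $a\in\operatorname{ri}X$. For small $t>0$, the homotopy $x\mapsto(1-t)x+ta$ moves a given compact subset of an open set $O\subset X$ into $O\cap\operatorname{ri}X$ without leaving $O$. It also preserves $\operatorname{ri}X$. Hence $O\cap\operatorname{ri}X\hookrightarrow O$ is a homology isomorphism. Applying this to $U$ and $U\setminus A$, we may assume $U\subset\operatorname{ri}X$.

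Duality in the manifold $U$ gives
$$
H_j(U,U\setminus A;k)\cong\check H_c^{D-j}(A\cap U;k).
$$
The set $A\cap U$ is $\sigma$-compact, so it is empty or has dimension at most $D-c<D-j$. The group therefore vanishes.

(b) A class in $H_j(U,U\setminus A;k)$ comes from a map $f:(\Pi,\Pi_0)\to(U,U\setminus A)$ of a compact polyhedral pair with $\dim\Pi\le j$. After a fine subdivision, $f$ is homotopic along segments, as a map of pairs, to its piecewise affine interpolant. This needs no local convexity, since at most $j+1$ small vectors are added at a time. So assume that $f$ is piecewise affine.

Take an affine map $\pi$ from the affine hull of $X$ onto $\mathbb R^c$ that vanishes on $N$, and a $c$-simplex $\Sigma\subset X$ on which $\pi$ is injective. Fix $t>0$ so small that, for all $a\in\Sigma$, the map $f_a=(1-t)f+ta$ is homotopic to $f$ as a map of pairs. The set $\pi f(\Pi)$ is a finite union of polytopes of dimension less than $c$. Hence some $a\in\Sigma$ satisfies $-t\pi(a)/(1-t)\notin\pi f(\Pi)$. Then $f_a$ misses $N$, and the class is zero. □

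Below, a *complex* is a finite $\Delta$-complex $\mathcal P$, and $\tau\le\sigma$ means that $\tau$ is a face of $\sigma$, possibly equal to it. The vertices of a simplicial complex are always ordered. We denote simplicial and singular chains over a ring $R$ by $\operatorname{Ch}(\,\cdot\,;R)$ and $\operatorname{Sing}(\,\cdot\,;R)$. **All chain maps preserve augmentation.**

A *carrier* is a family $(U_\sigma)_{\sigma\in\mathcal P}$ with $U_\tau\subset U_\sigma$ for $\tau\le\sigma$. It *carries* a chain map $\psi$ if $\psi(\sigma)$ lies in $U_\sigma$ for each $\sigma$.

**Lemma 2.6.** *Let $\mathcal A_\sigma\subset\mathcal B_\sigma$ be two carriers consisting of subcomplexes of an augmented chain complex over $R$. Suppose that $H_j(\mathcal B_\sigma/\mathcal A_\sigma)=0$ for all $\sigma$ and all $j\le\dim\mathcal P$. If $(\mathcal B_\sigma)$ carries a chain map $\psi$ defined on $\operatorname{Ch}(\mathcal P;R)$, then $(\mathcal A_\sigma)$ also carries one.*

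*Proof.* We construct, by induction on degree, a chain map $\psi'$ carried by $(\mathcal A_\sigma)$ and a homotopy $\kappa$ carried by $(\mathcal B_\sigma)$, with $\psi-\psi'=\partial\kappa+\kappa\partial$. Suppose they are defined below the dimension of $\sigma$. The chain $\psi\sigma-\kappa\partial\sigma\in\mathcal B_\sigma$ has boundary $\psi'\partial\sigma\in\mathcal A_\sigma$. It therefore equals $a+\partial b$ with $a\in\mathcal A_\sigma$ and $b\in\mathcal B_\sigma$. Put $\psi'\sigma=a$ and $\kappa\sigma=b$. □

**Lemma 2.7.** *Let $\Omega$ be a product of copies of $[0,1]$, and let $T:X\to2^\Omega$ be an usco map satisfying (2.1). Put $R=\mathbb Q$ if $k=\mathbb Q$, and $R=\mathbb Z/p^e$ with any $e\ge1$ if $k=\mathbb Z/p$. Let $\dim\mathcal P\le n$, and let $(U_\sigma)$ and $(V_\sigma)$ be carriers of open subsets of $X$ and $\Omega$ with $T(U_\sigma)\subset V_\sigma$.*

*If $(U_\sigma)$ carries a chain map $\psi:\operatorname{Ch}(\mathcal P;R)\to\operatorname{Sing}(X;R)$, then $(V_\sigma)$ carries a chain map $\operatorname{Ch}(\mathcal P;R)\to\operatorname{Sing}(\Omega;R)$.*

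*Proof.* We first note the following fact.

$(*)$ If $F\subset\Omega$ is nonempty and compact and $\tilde H^q(F;k)=0$, then every open $V\supset F$ contains an open $W\supset F$ such that $\tilde H_q(W;R)\to\tilde H_q(V;R)$ is zero.

Indeed, $F$ has a base of compact neighborhoods, each the product of a polyhedron in finitely many coordinates and the cube in the remaining ones. Their cohomology groups over $k$ are finite-dimensional, and the direct limit of these groups is the Čech cohomology of $F$. So restriction from one such neighborhood to a sufficiently small one is zero on $\tilde H^q$. Dualizing gives $(*)$ for $R=k$.

The case $R=\mathbb Z/p^e$ follows by shrinking $e$ times and using the coefficient sequences
$$
0\to\mathbb Z/p\to\mathbb Z/p^e\to\mathbb Z/p^{e-1}\to0.
$$
These sequences also show that the vanishing in Definition 2.3 passes from $k$ to $R$.

We now prove the lemma for $\dim\mathcal P\le d\le n$ by induction on $d$. If $d=0$, each $U_\sigma$ is nonempty because $\psi$ preserves augmentation. Hence each $V_\sigma$ is nonempty, and we choose a point in it. Let $d\ge1$ and put $q=d-1$.

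*Step 1: avoiding the exceptional set.* The space $X$ is regular and chains have compact support. For each $\tau$, choose an open neighborhood of the support of $\psi(\tau)$ whose closure lies in $U_\tau$. Replace $U_\sigma$ by the union of these neighborhoods over $\tau\le\sigma$. We may thus assume $T(\overline{U_\sigma})\subset V_\sigma$.

For a nonempty set $\Theta$ of simplices of $\mathcal P$, put $V_\Theta=\bigcap_{\sigma\in\Theta}V_\sigma$. Let $G_\Theta$ be the set of those $x$ for which there is an open $W$ such that $T(x)\subset W\subset V_\Theta$ and $\tilde H_q(W;R)\to\tilde H_q(V_\Theta;R)$ is zero. This set is open by upper semicontinuity. Hence
$$
A=\bigcup_\Theta\Big(\Big(\bigcap_{\sigma\in\Theta}\overline{U_\sigma}\Big)\setminus G_\Theta\Big)
$$
is closed, and $A\subset N_q(T;k)$ by $(*)$. By (2.1), $H_j(U_\sigma,U_\sigma\setminus A;R)=0$ for $j\le d$. By Lemma 2.6, we may assume that $\psi$ is carried by $(U_\sigma\setminus A)$.

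*Step 2: subdivision.* For $x\in\bigcup_\sigma(U_\sigma\setminus A)$, put $\Theta(x)=\{\sigma:x\in\overline{U_\sigma}\}$. Then $x\in G_{\Theta(x)}$. Let $W_x$ be a corresponding open set, and define an open neighborhood of $x$ by
$$
O_x=\{x':T(x')\subset W_x\}\setminus\bigcup_{\sigma\notin\Theta(x)}\overline{U_\sigma}.
$$
After composing $\psi$ with an iterated barycentric subdivision, every singular simplex occurring in it lies in some $O_x$. These singular simplices and their faces form a complex $\mathcal P'$ of dimension at most $d$. Write $|\tau|$ for the image of $\tau\in\mathcal P'$. For each $d$-simplex $\rho\in\mathcal P'$, choose $x(\rho)$ with $|\rho|\subset O_{x(\rho)}$.

*Step 3: lifting.* For $\tau\in\mathcal P'$ with $\dim\tau<d$, put
$$
V'_\tau=\bigcap_{\sigma:\,|\tau|\subset U_\sigma}V_\sigma\ \cap\bigcap_{\rho\ge\tau,\ \dim\rho=d}W_{x(\rho)},
\qquad U'_\tau=\{x:T(x)\subset V'_\tau\}.
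$$
These are carriers of open sets, and $|\tau|\subset U'_\tau$. Apply the induction hypothesis to the inclusion of the chains of the $(d-1)$-skeleton of $\mathcal P'$ into $\operatorname{Sing}(X;R)$. We obtain a chain map $\varphi'$ on this skeleton, carried by $(V'_\tau)$.

For a $d$-simplex $\rho$, the chain $\varphi'(\partial\rho)$ is a reduced $q$-cycle in $W_{x(\rho)}$. It bounds a chain in $V_{\Theta(x(\rho))}$, which we take as $\varphi'(\rho)$. If $|\rho|\subset U_\sigma$, then $O_{x(\rho)}$ meets $U_\sigma$, so $\sigma\in\Theta(x(\rho))$.

Thus, for every $\tau\in\mathcal P'$ with $|\tau|\subset U_\sigma$, the chain $\varphi'(\tau)$ lies in $V_\sigma$. The composite $\varphi'\psi$ is the required chain map. □

The next lemma produces rational chains whatever the field in (2.1). This is what allows different parameters to have different fields.

**Lemma 2.8.** *Let $Y$ be completely regular and Hausdorff, $T:X\to2^Y$ almost acyclic below $n$, and $h:Y\to[0,1]^m$ continuous. Let $\mathcal P$ be a triangulation of a polytope in $X$, and let $\varepsilon>0$. There is a chain map $\varphi$ from $\operatorname{Ch}(\mathcal P;\mathbb Q)$ to the rational affine chains of $\mathbb R^m$ such that $\varphi(\sigma)$ lies in the $\varepsilon$-neighborhood of $h(T(\sigma))$ whenever $\dim\sigma\le n$.*

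*Proof.* Embed $Y$ in the cube $\Omega$ whose coordinates are all the continuous functions $Y\to[0,1]$. Then $h$ extends continuously to $\Omega$.

Take a triangulation $\mathcal L$ of $[0,1]^m$ of mesh less than $\varepsilon$. Let $\mathcal L_\sigma$ consist of the closed simplices that meet $h(T(\sigma))$, together with their faces. Then $h(T(\sigma))$ lies in the interior of $|\mathcal L_\sigma|$ relative to $[0,1]^m$. Let $V_\sigma\subset\Omega$ be the inverse image of this interior, and put $U_\sigma=\{x:T(x)\subset V_\sigma\}\supset\sigma$.

Apply Lemma 2.7 to the $n$-skeleton $\mathcal P^{(n)}$ and compose with $h$. Then apply Lemma 2.6 to $\operatorname{Ch}(\mathcal L_\sigma;R)\subset\operatorname{Sing}(|\mathcal L_\sigma|;R)$. This gives a chain map
$$
\operatorname{Ch}(\mathcal P^{(n)};R)\to\operatorname{Ch}(\mathcal L;R)\quad\text{carried by }(\mathcal L_\sigma).\tag{2.2}
$$

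The existence of (2.2) amounts to the solvability over $R$ of a finite linear system $Mu=b$ with integer coefficients, and this system does not depend on $R$. If $k=\mathbb Z/p$, the system is solvable modulo every $p^e$. Were it unsolvable over $\mathbb Q$, some integer row vector $w$ would satisfy $wM=0$ and $wb\ne0$. Every $p^e$ would then divide $wb$, which is impossible.

So (2.2) exists with $R=\mathbb Q$ in all cases. It extends over the higher simplices of $\mathcal P$ because $\mathcal L$ is acyclic. □

**Lemma 2.9.** *Let $\Delta\subset X$ be a polytope. For $s=1,\dots,r$, let $T_s:X\to2^{Y_s}$ be almost acyclic below $n_s$, and let $h_s:Y_s\to[0,1]^m$ be continuous. Let $f:\Delta\times(\mathbb R^m)^r\to\Delta$ be continuous. Suppose that for each $s$ there is a linear subspace $L_s$ with $\dim L_s\le n_s$ such that changing $w_s$ alone changes $f(x,w_1,\dots,w_r)$ by a vector in $L_s$. Then there are $x\in\Delta$ and $y_s\in T_s(x)$ with*
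$$
x=f(x,h_1(y_1),\dots,h_r(y_r)).
$$

*Proof.* We may assume $D=\dim\Delta\ge1$. Identify the affine hull of $\Delta$ with $\mathbb R^D$ so that $0\in\operatorname{int}\Delta$, and take $L_s\subset\mathbb R^D$. On $\mathbb R^D\times(\mathbb R^m)^r$ use the maximum of the Euclidean norms of the factors. Suppose that $x\ne f(x,w)$ on the compact set
$$
G=\{(x,w):x\in\Delta,\ w_s\in h_s(T_s(x))\ \forall s\}.
$$

Extend $f$ to all $x\in\mathbb R^D$ by a retraction onto $\Delta$, mollify it, and multiply it by a number $\theta<1$ close to $1$. These operations preserve the condition involving $L_s$. So we may assume that $f$ is smooth with values in $\theta\Delta$, and that $g(x,w)=x-f(x,w)$ has no zero on $G$.

Choose $\delta,\varepsilon>0$ such that $|g|>\delta$ on the $\varepsilon$-neighborhood of $G$ and $\operatorname{dist}(\partial\Delta,\theta\Delta)>\delta$. Let $\omega$ be a smooth $D$-form on $\mathbb R^D$ of integral $1$, supported in the ball of radius $\delta$ about $0$. The form $g^*\omega$ is closed. It vanishes on the $\varepsilon$-neighborhood of $G$ and on $\partial\Delta\times(\mathbb R^m)^r$.

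By upper semicontinuity and the Lebesgue covering lemma, $\Delta$ has a triangulation $\mathcal P$ with the following property. For each simplex $\sigma$ there is $x_\sigma\in\Delta$ such that $\sigma$ lies within $\varepsilon$ of $x_\sigma$ and, for all $s$, the set $h_s(T_s(\sigma))$ lies within $\varepsilon/2$ of $h_s(T_s(x_\sigma))$. Let $\varphi_s$ be given by Lemma 2.8 for $T_s$, $h_s$ and $\varepsilon/2$.

The iterated Alexander–Whitney diagonal sends $\sigma$ to a sum $\sum\tau_0\otimes\dots\otimes\tau_r$, where all $\tau_s$ are faces of $\sigma$. Using the shuffle cross product, define
$$
\Phi(\sigma)=\sum\tau_0\times\varphi_1(\tau_1)\times\dots\times\varphi_r(\tau_r).
$$
This is a chain map into the rational affine chains of $\mathbb R^D\times(\mathbb R^m)^r$. Let $[\Delta]$ be the fundamental chain of $\mathcal P$. We compute $\int_{\Phi[\Delta]}g^*\omega$ in two ways.

First, $\Phi$ and the chain map $\Phi_0$ induced by $x\mapsto(x,0)$ are both carried by the convex sets $\sigma\times(\mathbb R^m)^r$. By the acyclic carrier theorem, $\Phi[\Delta]-\Phi_0[\Delta]$ is the sum of the boundary of an affine chain and an affine chain in $\partial\Delta\times(\mathbb R^m)^r$. Stokes' theorem and the integral formula for the Brouwer degree give
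$$
\int_{\Phi[\Delta]}g^*\omega=\int_\Delta g(\cdot,0)^*\omega=\deg(g(\cdot,0),\operatorname{int}\Delta,0)=1.\tag{2.3}
$$
The last equality holds because $x-tf(x,0)\ne0$ for $x\in\partial\Delta$ and $0\le t\le1$.

Second, $\Phi[\Delta]$ is a linear combination of products $\tau_0\times\alpha_1\times\dots\times\alpha_r$ of total dimension $D$. Here $\alpha_s$ is an affine simplex occurring in $\varphi_s(\tau_s)$, and $\tau_0,\dots,\tau_r$ are faces of one simplex $\sigma$. There are two possibilities.

* If $\dim\alpha_s\le n_s$ for every $s$, the product lies within $\varepsilon$ of $\{x_\sigma\}\times\prod_sh_s(T_s(x_\sigma))\subset G$. So $g^*\omega$ vanishes on it.
* If $\dim\alpha_s>n_s$ for some $s$, consider the $D\times D$ Jacobian matrix of $g\circ(\tau_0\times\alpha_1\times\dots\times\alpha_r)$. Its $\dim\alpha_s$ columns belonging to $\alpha_s$ all lie in $L_s$, so they are linearly dependent. The pullback of $\omega$ is again zero.

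Hence the integral is $0$, contradicting (2.3). □

## 3. Existence results

We begin with the general problem (1.1).

**Theorem 3.1.** *In the setting of Section 1, assume the following.*

(i) *For each $s\in S$, the map $T_s$ is usco and almost acyclic below the number $n_s$ in (1.2). The field may depend on $s$.*

(ii) *For each $i\in I$ and $z_i\in X_i$, the set $\{(x,u)\in\Gamma_i:\Psi_i(x,u,z_i)\not\subset-\operatorname{int}C_i(x)\}$ is closed in $\Gamma_i$.*

(iii) *Each $\Psi_i$ is partially diagonally quasiconvex.*

(iv) *There are a compact set $K\subset X$ and nonempty compact convex sets $B_i\subset X_i$ with the following property. For each $(x,y)\in\Gamma$ with $x\notin K$, there are $i\in I$ and $z_i\in B_i$ such that $\Psi_i(x,y_{S_i},z_i)\subset-\operatorname{int}C_i(x)$.*

*Then the solution set of (1.1) is nonempty and compact, and every solution has $\bar x\in K$.*

*Proof.* Define $P_i:\Gamma_i\to2^{X_i}$ by
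$$
P_i(x,u)=\{z_i\in X_i:\Psi_i(x,u,z_i)\subset-\operatorname{int}C_i(x)\}.
$$
We use only the following properties of these maps.

(P1) $P_i$ has open lower sections in $\Gamma_i$.

(P2) $x_i\notin\operatorname{co}P_i(x,u)$ for all $(x,u)\in\Gamma_i$.

(P3) If $(x,y)\in\Gamma$ and $x\notin K$, then $P_i(x,y_{S_i})\cap B_i\ne\emptyset$ for some $i$.

The solutions are the points of $\Gamma$ at which every $P_i$ is empty. For compact $\Lambda\subset X$, put $\Gamma|\Lambda=\{(x,y)\in\Gamma:x\in\Lambda\}$. This set is compact, being closed in $\Lambda\times\prod_sT_s(\Lambda)$. By (P1) and (P3), the solution set is a closed subset of $\Gamma|K$. It remains to show that it is nonempty.

*Step 1: compact subproducts.* Let $\Lambda_i\subset X_i$ be nonempty, compact and convex, and put $\Lambda=\prod_i\Lambda_i$. We claim that some $(x,y)\in\Gamma|\Lambda$ satisfies
$$
P_i(x,y_{S_i})\cap\Lambda_i=\emptyset\qquad\forall i\in I.\tag{3.1}
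$$

Suppose not. By (P1), complete regularity and compactness of $\Gamma|\Lambda$, we can choose the following data for $l=1,\dots,m$:

* an index $i_l$, a point $z_l\in\Lambda_{i_l}$ and a finite set $F_l\subset S_{i_l}$;
* continuous functions $\gamma_l:X\to[0,1]$ and $h_{s,l}:Y_s\to[0,1]$ for $s\in F_l$.

They are chosen so that the sets
$$
O_l=\Big\{(x,y)\in\Gamma:\gamma_l(x)\prod_{s\in F_l}h_{s,l}(y_s)>0\Big\}
$$
cover $\Gamma|\Lambda$, and $z_l\in P_{i_l}(x,y_{S_{i_l}})$ for all $(x,y)\in O_l$.

Let $F=\bigcup_lF_l$. For $s\in F$, put $h_s=(h_{s,1},\dots,h_{s,m})$, where $h_{s,l}=0$ if $s\notin F_l$. If $i$ is one of the indices $i_l$, let $\Delta_i=\operatorname{co}\{z_l:i_l=i\}$. Otherwise let $\Delta_i$ consist of one point of $\Lambda_i$. Then $\Delta=\prod_i\Delta_i$ is a polytope in $\Lambda$.

For $x\in\Delta$ and $w\in(\mathbb R^m)^F$, put
$$
\beta_l(x,w)=\gamma_l(x)\prod_{s\in F_l}|w_{s,l}|,\qquad
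f_i(x,w)=\frac{x_i+\sum_{l:\,i_l=i}\beta_l(x,w)z_l}{1+\sum_{l:\,i_l=i}\beta_l(x,w)}.
$$
The map $f=(f_i)_{i\in I}$ is continuous with values in $\Delta$. Changing $w_s$ affects only those $f_i$ with $s\in S_i$. So the change lies in
$$
L_s=\bigoplus_{i:\,s\in S_i}\operatorname{span}(\Delta_i-\Delta_i),
$$
which has dimension at most $n_s$.

Lemma 2.9 gives $x\in\Delta$ and $y_s\in T_s(x)$, $s\in F$, such that $x=f(x,w)$ with $w_s=h_s(y_s)$. Choose $y_s\in T_s(x)$ arbitrarily for $s\notin F$. The point $(x,y)$ lies in some $O_{l_0}$. For $i=i_{l_0}$, the equation $x_i=f_i(x,w)$ becomes
$$
x_i=\frac{\sum_{l:\,i_l=i}\beta_l(x,w)z_l}{\sum_{l:\,i_l=i}\beta_l(x,w)}\in\operatorname{co}P_i(x,y_{S_i}).
$$
This contradicts (P2) and proves the claim.

*Step 2: the whole product.* Suppose there is no solution. By (P1) and compactness of $\Gamma|K$, there are finite, possibly empty, sets $J_i\subset X_i$ such that at each point of $\Gamma|K$ some $P_i$ meets $J_i$. The sets $\Lambda_i=\operatorname{co}(B_i\cup J_i)$ are nonempty, compact and convex. Take $(x,y)$ satisfying (3.1). The choice of the $J_i$ excludes $x\in K$, and (P3) excludes $x\notin K$. This contradiction proves the theorem. □

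Constraints with open lower sections can be added by the usual modification of the maps $P_i$.

**Theorem 3.2.** *For each $i\in I$, let $A_i:X\to2^{X_i}$ have nonempty convex values and open lower sections, and suppose that $W_i=\{x:x_i\in A_i(x)\}$ is closed. Assume* (i)–(iii) *of Theorem 3.1, and assume* (iv) *with $z_i\in B_i\cap A_i(x)$. Then there is $(\bar x,\bar y)\in\Gamma$ such that, for all $i\in I$,*
$$
\bar x_i\in A_i(\bar x),\qquad\Psi_i(\bar x,\bar y_{S_i},z_i)\not\subset-\operatorname{int}C_i(\bar x)\quad\forall z_i\in A_i(\bar x).
$$

*Proof.* Put $P_i'(x,u)=A_i(x)\cap P_i(x,u)$ if $x\in W_i$, and $P_i'(x,u)=A_i(x)$ otherwise. The lower section of $P_i'$ at $z$ is
$$
\{(x,u):z\in A_i(x)\}\cap\{(x,u):x\notin W_i\text{ or }z\in P_i(x,u)\},
$$
which is open in $\Gamma_i$. The maps $P_i'$ also satisfy (P2) and (P3). The preceding proof gives a point of $\Gamma$ at which all of them are empty. Since $A_i$ has nonempty values, this point has $\bar x\in W_i$ for every $i$, and the conclusion follows. □

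We now turn to two special cases.

**Corollary 3.3.** *Let $S=I$ and $S_i=\{i\}$. For each $i\in I$, assume the following.*

(a) *The map $M_i(x)=Z_i\setminus(-\operatorname{int}C_i(x))$ is upper semicontinuous.*

(b) *For each $z_i$, the map $\Psi_i(\cdot,\cdot,z_i)$ is upper semicontinuous with compact values.*

(c) *$T_i$ is usco and almost acyclic below $\dim X_i$.*

*If* (iii) *and* (iv) *of Theorem 3.1 hold, then the (SGSEP) has a solution. For an usco map $T_i$, condition* (c) *holds in particular if some prime field $k_i$ satisfies $\tilde H^q(T_i(x);k_i)=0$ for all $x\in X$ and all $q<\dim X_i$.*

*Proof.* We check condition (ii) of Theorem 3.1. If $\Psi_i(x,u,z_i)\subset-\operatorname{int}C_i(x)$, then the compact set $\Psi_i(x,u,z_i)$ and the closed set $M_i(x)$ have disjoint open neighborhoods in $Z_i$. By (a) and (b), the inclusion persists near $(x,u)$. □

**Corollary 3.4.** *Let each $X_i$ be a nonempty compact convex subset of a Euclidean space, and assume* (i) *of Theorem 3.1. For any continuous maps $f_i:\Gamma_i\to X_i$, there is $(x,y)\in\Gamma$ with $x_i=f_i(x,y_{S_i})$ for all $i\in I$.*

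*Proof.* Apply Theorem 3.1 with $K=X$, $C_i=[0,\infty)$ and $\Psi_i(x,u,z_i)=\{\langle x_i-f_i(x,u),z_i-x_i\rangle\}$. At a solution, take $z_i=f_i(x,y_{S_i})$. □

*Remark 3.5.* Condition (i) does not place $T_s$ in the usual fixed point classes. Let $X=[-1,1]^D$ be a product of $D$ intervals, and let each parameter occur in at most $n<D$ inequalities. Write $x'=(x_1,\dots,x_{n+1})$, let $\mathbb S^n$ be the unit sphere of $\mathbb R^{n+1}$, and put
$$
T_s(x)=\{x'/|x'|\}\quad(x'\ne0),\qquad T_s(x)=\mathbb S^n\quad(x'=0).
$$
Condition (i) holds with empty exceptional sets. However, the composite of $T_s$ with the continuous map $y\mapsto(-y,0)\in X$ has no fixed point. So neither $T_s$ nor $\prod_sT_s$ is better admissible in the sense of [12], and in particular neither is a composite of acyclic maps.

*Remark 3.6.* Conditions (ii) and (v) of [14, Theorem 3.1] imply our conditions (iii) and (iv). Hence Corollary 3.3 contains that theorem for convex-valued $T_i$. It does not require countability, metrizability, local convexity or compactness of $Y_i$.

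## 4. Sharpness results

In the next theorem, $\dim$ denotes covering dimension, with $\dim\emptyset=-1$.

**Theorem 4.1.** *Let $I$ be finite, let $X_i\subset\mathbb R^{d_i}$ be compact and convex with nonempty interior, where $d_i\ge1$, and put $D=\sum_id_i$. Fix $S$ and the sets $S_i$. For $s\in S$ and $q\ge0$, let $M_{s,q}\subset X$ be a countable union of $C^1$ submanifolds of $\mathbb R^D$, for example a semialgebraic set. The following are equivalent.*

(a) *$\dim(M_{s,q}\cap\operatorname{int}X)\le D-q-2$ for all $s\in S$ and all $q<n_s$.*

(b) *Problem (1.1) has a solution whenever* (ii) *and* (iii) *of Theorem 3.1 hold and each $T_s$ is an usco map such that, for some prime field $k_s$, $N_q(T_s;k_s)\subset M_{s,q}$ for all $q\ge0$.*

*If* (a) *fails, there is a counterexample to* (b) *consisting of scalar variational inequalities, in which every value of every $T_s$ is a point or a sphere.*

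*Proof.* Lemma 2.5(a) and Theorem 3.1, with $K=X$, show that (a) implies (b).

Suppose that (a) fails for some $s$ and $q<n_s$. By the countable sum theorem for dimension, $M_{s,q}\cap\operatorname{int}X$ contains a nonempty $C^1$ submanifold $M$ of dimension $D-q-1$. Translate so that $0\in M$. Since $q+1\le n_s$, we can split the coordinates as $x=(x',x'')$, where $x'\in\mathbb R^{q+1}$ consists of coordinates of factors $X_i$ with $s\in S_i$.

Take an orientation-preserving $C^1$ chart fixing $0$ that maps a neighborhood of $0$ in $M$ onto a neighborhood of $0$ in $\{x'=0\}$. Near $0$, this chart agrees with a homeomorphism $v=(v',v''):X\to X$ that is the identity near $\partial X$. To see this, realize its derivative near $0$ by composing flows of cut-off linear vector fields. The remaining factor has derivative equal to the identity at $0$, so it can be cut off to the identity outside a small ball.

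Choose $\varepsilon>0$ so small that
$$
\{|v|\le\varepsilon\}\subset\operatorname{int}X,\qquad\{v'=0,\ |v|\le\varepsilon\}\subset M.
$$
Put $\lambda(x)=\max\{0,\varepsilon-|v(x)|\}$ and
$$
T_s(x)=\begin{cases}\{\lambda(x)v'(x)/|v'(x)|\},&v'(x)\ne0,\\ \lambda(x)\,\mathbb S^q,&v'(x)=0.\end{cases}
$$
This map is bounded and has closed graph, so it is usco. Over every prime field $k$, we have $N_q(T_s;k)\subset M$ and $N_j(T_s;k)=\emptyset$ for $j\ne q$. Let all other parameter maps be constant and single-valued.

Define
$$
g(x,y)=(v'(x)+y_s,\ v''(x))\in\mathbb R^D,
$$
and let $g_i$ be its component in $\mathbb R^{d_i}$. This component involves $y_s$ only if $s\in S_i$. Take $C_i=[0,\infty)$ and $\Psi_i=\{\langle g_i,z_i-x_i\rangle\}$. Conditions (ii) and (iii) hold.

The map $g$ has no zero on $\Gamma$. Indeed, if $v'\ne0$, then $|v'+y_s|\ge|v'|>0$. If $v''\ne0$, the second component is nonzero. If $v=0$, then $|y_s|=\varepsilon$.

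A solution would satisfy $\langle g(x,y),z-x\rangle\ge0$ for all $z\in X$. At an interior point this forces $g=0$, which is impossible. At a boundary point $g(x,y)=x\ne0$, and the inequality fails for $z=0$. So there is no solution. □

*Example 4.2.* Let $X=Y=[-1,1]$, $C=[0,\infty)$ and $\Psi(x,y,z)=\{y(z-x)\}$. Put $T(x)=\{\operatorname{sgn}x\}$ for $x\ne0$ and $T(0)=\{-1,1\}$. All the printed hypotheses of [14, Theorem 3.1] hold. An interior solution would require $y=0$, and at $x=\pm1$ the inequality fails for $z=0$. Thus compactness of the values alone is not enough.

*Example 4.3.* The field in Theorem 3.1 cannot be allowed to depend on $x$. Let $X=\{x\in\mathbb C:|x|\le2\}$ and $J=[-1,1]\subset X$. Let $\Sigma$ be the compact set of triples $(w,a,b)\in\mathbb C\times\mathbb C^{\mathbb N}\times\mathbb C^{\mathbb N}$ satisfying
$$
|w|=1,\qquad a_1^2=b_1^3=w,\qquad a_{m+1}^2=a_m,\qquad b_{m+1}^3=b_m.
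$$
Put
$$
\alpha(x)=\max\{0,1-\operatorname{Re}x\},\qquad\beta(x)=\max\{0,1+\operatorname{Re}x\},
$$
and $\Xi_x(w,a,b)=(w,\alpha(x)a,\beta(x)b)$.

For $x\in J$, let $T(x)=\Xi_x(\Sigma)$. For $x\notin J$, write $x/|x|=e^{\mathrm i\theta}=e^{\mathrm i\eta}$ with $\theta\in[0,2\pi)$ and $\eta\in(-\pi,\pi]$, and let
$$
T(x)=\Big\{\Xi_x\big(x/|x|,\ (e^{\mathrm i\theta/2^m})_{m\ge1},\ (e^{\mathrm i\eta/3^m})_{m\ge1}\big)\Big\}.
$$

Off $J$, the function $\theta$ jumps only on $(1,2]$, near which $\alpha=0$. Likewise $\eta$ jumps only on $[-2,-1)$, near which $\beta=0$. So $T$ is continuous off $J$. It is upper semicontinuous at points of $J$, because $\Xi$ is jointly continuous, $\Sigma$ is compact, and $T(x)\subset\Xi_x(\Sigma)$ everywhere with equality on $J$.

The set $T(-1)$ is the dyadic solenoid, and $T(1)$ is the triadic solenoid. For $-1<x<1$, the set $T(x)$ is homeomorphic to $\Sigma$. The parametrization $(a_m,b_m)=(t_m^{3^m},t_m^{2^m})$ identifies $\Sigma$ with the inverse limit of circles under $t\mapsto t^6$. An inverse limit of circles under $t\mapsto t^\ell$ is $\mathbb Z/p$-acyclic when $p$ divides $\ell$. Hence every value of $T$ is acyclic over $\mathbb Z/2$ or over $\mathbb Z/3$.

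Take $C=[0,\infty)$ and $\Psi(x,(w,a,b),z)=\{\operatorname{Re}(\bar w(z-x))\}$. Conditions (ii)–(iv) of Theorem 3.1 hold. There is no interior solution, since $|w|=1$. On the boundary $w=x/|x|$, and the inequality fails for $z=0$. So the problem has no solution.
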